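# Tsallis-to-KL Convergence for General Costs: A Quadratic Threshold for Three or More Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when Tsallis-regularized optimal transport converges to its Kullback–Leibler (KL) counterpart as $q\downarrow1$, if the cost is an arbitrary Borel function with values in $[0,+\infty]$. For two marginals, it suffices that the Tsallis problem be finite for one $q>1$. For any number of marginals, it suffices that it be finite for $q=2$. In both cases we obtain $\Gamma$-convergence and convergence of the minimizers in total variation, together with corresponding results for the Tsallis information projection. The exponent $2$ is sharp from three marginals on. We construct a smooth cost with Gaussian marginals for which both Tsallis problems are finite for all $q<2$, while their values and minimizers stay far from those of the KL problem. Finally, we show that finiteness at $q=2$ yields integrable Schrödinger potentials.

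## 1. Introduction

Regularization by the KL divergence turns optimal transport into an information projection, the static Schrödinger problem [8, 12]. The Tsallis divergence of order $q>1$ is a standard power-type alternative [11, 18], for which regularization and projection are different problems. Suguro and Yachimura [19] showed that both approach the KL problem as $q\downarrow1$, for two marginals and a bounded continuous cost. We study this limit for general costs, which are needed to model forbidden transitions, hard-core exclusion and singular interactions.

Let $N\ge2$, let $(X_i,\mu_i)$, $1\le i\le N$, be Polish probability spaces, and put
$$X=X_1\times\dots\times X_N,\qquad m=\mu_1\otimes\dots\otimes\mu_N .$$
Let $\Pi$ be the set of couplings of $\mu_1,\dots,\mu_N$. Fix $\varepsilon>0$ and a Borel cost $c:X\to[0,+\infty]$, with the convention $0\cdot\infty=0$. Set
$$\phi_q(t)=\frac{t^q-t}{q-1}\quad(q>1),\qquad \phi_1(t)=t\log t .$$
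We write $D_q(\pi,\nu)=\int\phi_q(d\pi/d\nu)\,d\nu$ if $\pi\ll\nu$, and $D_q(\pi,\nu)=+\infty$ otherwise. Thus $D_1=\mathrm{KL}$. The Tsallis and Gibbs kernels are
$$K_{q,\varepsilon}=\Big(1+(q-1)\frac c\varepsilon\Big)^{-\frac1{q-1}}m,\qquad K_{1,\varepsilon}=e^{-c/\varepsilon}m .$$
For $\pi\in\Pi$, the regularized transport functional and the projection functional are
$$F_q(\pi)=\int c\,d\pi+\varepsilon D_q(\pi,m),\qquad G_q(\pi)=\varepsilon D_q(\pi,K_{q,\varepsilon}).$$
Both equal $+\infty$ outside $\Pi$. We denote their infima by $\mathrm{OT}_{q,\varepsilon}$ and $\mathrm P_{q,\varepsilon}$. At $q=1$ the two functionals coincide. We call their infimum $\mathrm{OT}_\varepsilon$ and, when it is finite, their minimizer $\pi^*$.

For a fixed pair of measures, $D_q$ tends to $\mathrm{KL}$ as $q\downarrow1$ as soon as it is finite for one $q>1$ [9]. Our question is whether this principle survives minimization over couplings:

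> *Does finiteness of $\mathrm{OT}_{q_0,\varepsilon}$ for some $q_0>1$ force $\mathrm{OT}_{q,\varepsilon}\to\mathrm{OT}_\varepsilon$? If not, which $q_0$ is needed?*

The difficulty is that $\pi^*$ may have infinite Tsallis energy for every $q>1$, so it must be approximated by other couplings. The recovery sequence of [19] truncates the density and restores the marginals by adding a product measure. In our setting that product measure can have infinite cost.

**Definition 1.1.** Let $H$ stand for $F$ or $G$. We say that *the Tsallis-to-KL limit holds for $H$* if, for every sequence $q_k\downarrow1$:

- $H_{q_k}$ $\Gamma$-converges to $F_1$ in the narrow topology;
- $\inf H_{q_k}\to\mathrm{OT}_\varepsilon<+\infty$;
- the minimizers of $H_{q_k}$, which exist and are unique for large $k$, converge to $\pi^*$ in total variation.

For two marginals, the obvious necessary condition is sufficient.

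**Theorem 1.2.** *Let $N=2$. The Tsallis-to-KL limit holds for $F$ if and only if $\mathrm{OT}_{q_0,\varepsilon}<+\infty$ for some $q_0>1$. It holds for $G$ if some coupling $\pi_0$ satisfies $F_{q_0}(\pi_0)+G_{q_0}(\pi_0)<+\infty$ for some $q_0>1$.*

For more marginals, the quadratically regularized problem controls the limit. We say that $\pi_0=\rho_0m\in\Pi$ is *pairwise square integrable* if the density $\rho_0^{ij}$ of each two-dimensional marginal belongs to $L^2(\mu_i\otimes\mu_j)$. By Jensen's inequality, this holds when $\rho_0\in L^2(m)$.

**Theorem 1.3.** *Let $N\ge2$. If $\mathrm{OT}_{2,\varepsilon}<+\infty$, then the Tsallis-to-KL limit holds for $F$.*

*More generally, it holds for $F$ if $F_{q_0}(\pi_0)<+\infty$ for some $q_0>1$ and some pairwise square integrable coupling $\pi_0$. If also $G_{q_0}(\pi_0)<+\infty$, it holds for $G$.*

The choice $\pi_0=m$ covers every $c\in L^1(m)$, for both functionals. In general, no growth condition is imposed, and $c$ may be infinite on most of $X$.

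The next theorem shows that no exponent below $2$ suffices. We use the convention $\|\pi-\pi'\|_{\rm TV}=\sup_A|\pi(A)-\pi'(A)|$.

**Theorem 1.4.** *Let $N\ge3$, $\varepsilon>0$ and $L>1$, and let every $\mu_i$ be the standard Gaussian measure on $\mathbb R$. There is a nonnegative $c\in C^\infty(\mathbb R^N)$ with the following properties.*

1. *One coupling $\pi_0$ satisfies $F_q(\pi_0)+G_q(\pi_0)<+\infty$ for all $1\le q<2$.*
2. *For all $1<q<2$, both $\mathrm{OT}_{q,\varepsilon}$ and $\mathrm P_{q,\varepsilon}$ are at least $\mathrm{OT}_\varepsilon+L$.*
3. *For all $1<q\le3/2$, the minimizers of $F_q$ and $G_q$ are at total variation distance at least $1-1/L$ from $\pi^*$.*

So the answer to our question is *any $q_0>1$* for two marginals and *exactly $q_0\ge2$* for three or more. The estimate behind Theorem 1.3 also has a consequence for the KL problem itself.

**Theorem 1.5.** *Let $N\ge2$. Suppose that $F_1(\pi_0)<+\infty$ for a pairwise square integrable coupling $\pi_0$, as is the case if $\mathrm{OT}_{2,\varepsilon}<+\infty$. Then there are $u_i\in L^1(\mu_i)$ such that*
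$$\frac{d\pi^*}{dm}=\exp\Big(\frac{u_1(x_1)+\dots+u_N(x_N)-c(x)}{\varepsilon}\Big)\quad\pi^*\text{-a.e.},\qquad \mathrm{OT}_\varepsilon=\sum_i\int u_i\,d\mu_i .$$

The closest earlier work is [19], which also gives error bounds of order $q-1$ for bounded costs. We claim no rate in the present generality. Bresch and Stein [3] treat Rényi orders increasing to $1$, and [4, 5, 18] concern the different limit $\varepsilon\downarrow0$. For two marginals, measurable Schrödinger potentials exist under weak assumptions [16], and integrable ones exist for $c\in L^1(m)$ [12, 20]. Bounded multi-marginal costs are treated in [6], and the related inverse problem of statistical mechanics in [7]. To our knowledge, the square-integrability criterion in Theorems 1.3 and 1.5 is new.

Our proofs build on three known ideas.

- On countable spaces, the difference of two couplings of two marginals decomposes into finite cycles; see [13, Lemma 3.5] and [14]. Lemma 3.2 uses a version of this for densities.
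- Compactness of conditional expectations is a classical route to closedness of sum spaces in $L^2$ [1, 2]. We need closedness in $L^1$, together with a one-sided tail bound.
- The expectation of a sum of three nonintegrable variables can depend on their coupling, as Simons [17] observed. The dyadic triples in Section 4 are adapted from [15, Example 2.6] and from Petrache's counterexample on cyclical monotonicity [13].

Section 2 contains compactness facts and the estimates for sums of functions of one variable. Section 3 constructs recovery sequences and proves Theorems 1.2 and 1.3. Theorem 1.4 is proved in Section 4, and Theorem 1.5 in Section 5.

## 2. Preliminaries

### 2.1. Basic properties of the functionals

For $\pi=\rho m\in\Pi$, inserting the definition of the kernel gives, as in [19],
$$F_q(\pi)=\int\big(c\rho+\varepsilon\phi_q(\rho)\big)\,dm,\qquad G_q(\pi)=\int\big(c\rho^q+\varepsilon\phi_q(\rho)\big)\,dm. \tag{2.1}$$
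We call $\int c\rho\,dm$ and $\int c\rho^q\,dm$ the respective *cost terms*. The function $q\mapsto\phi_q(t)$ is continuous and nondecreasing on $[1,\infty)$, and $\phi_q\ge-1$. In particular, $0\le\mathrm{KL}(\pi,m)\le D_q(\pi,m)$.

By the de la Vallée-Poussin and Dunford–Pettis theorems, the sublevel sets of $F_q$ and $G_q$ are relatively weakly compact in $L^1(m)$. Both functionals are strictly convex where finite. They are strongly lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous. Each therefore has a unique minimizer whenever its infimum is finite.

**Lemma 2.1.** *Let $H\in\{F,G\}$ and $1\le q_k\to1$. Suppose that $\pi_k\to\pi$ narrowly and $\sup_kH_{q_k}(\pi_k)<+\infty$. Let $Q_k$ be the cost term of $H_{q_k}(\pi_k)$. Then $\pi\in\Pi$, and*
$$\int c\,d\pi\le\liminf_kQ_k,\qquad \mathrm{KL}(\pi,m)\le\liminf_k\mathrm{KL}(\pi_k,m).$$

**Proof.** The set $\Pi$ is narrowly closed, and the second inequality is the usual lower semicontinuity of KL. The entropies are bounded, so the densities $\rho_k$ converge weakly in $L^1(m)$ to the density of $\pi$. Since $t^q\ge t-(q-1)$ for $t\ge0$, we have, for every $R>0$,
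$$Q_k\ge\int(c\wedge R)\rho_k\,dm-R(q_k-1).$$
Let $k\to\infty$ and then $R\to\infty$. ∎

### 2.2. Sums of functions of one variable

Let $\mathcal U=\prod_iL^1(\mu_i)$, with norm $\|u\|=\sum_i\|u_i\|_1$, and put $Su(x)=\sum_iu_i(x_i)$. In this subsection, $\pi_0=\rho_0m$ is a pairwise square integrable coupling.

The first lemma says that large values of the $u_i$ can rarely cancel under $\pi_0$. This is where the exponent $2$ enters.

**Lemma 2.2.** *There is a function $\theta$, with $\theta(R)\to0$ as $R\to\infty$, such that*
$$\int(u_i-R)_+\,d\mu_i\le2\int(Su)_+\,d\pi_0+\theta(R) \tag{2.2}$$
*for all $i$, all $R>0$ and all $u\in\mathcal U$ with $\|u\|\le1$.*

**Proof.** Define
$$\omega(\delta)=\sup\big\{\|\rho_0^{ij}1_E\|_{L^2(\mu_i\otimes\mu_j)}:\ i\ne j,\ (\mu_i\otimes\mu_j)(E)\le\delta\big\}.$$
This function is nondecreasing and tends to $0$ with $\delta$. Put $T(t)=\sum_j\mu_j(|u_j|>t)$. Then $T(t)\le1/t$ and $\int_0^\infty T\,dt\le1$.

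If $u_i>2Nt$ and $Su\le Nt$, then $u_j<-t$ for some $j\ne i$. The rectangle $\{u_i>2Nt\}\times\{u_j<-t\}$ has product measure at most $T(t)^2\le t^{-2}$. The Cauchy–Schwarz inequality therefore gives
$$\mu_i(u_i>2Nt)\le\pi_0(Su>Nt)+N\omega(t^{-2})\,T(t).$$
Integrating over $t>R/(2N)$ and multiplying by $2N$ yields (2.2) with $\theta(R)=2N^2\omega(4N^2/R^2)$. ∎

Now let $\pi=\rho m\in\Pi$ be arbitrary, and set
$$\nu_k=(\rho_0+\rho\wedge k)\,m,\qquad \mathcal Z=\{v\in\mathcal U:\ Sv=0\ \ (\pi_0+\pi)\text{-a.e.}\}.$$
The space $\mathcal Z$ is closed, and $\int|Su|\,d\nu_k\le2\|u\|$.

**Lemma 2.3.** *There are $k\in\mathbb N$ and $\kappa>0$ such that, for every $u\in\mathcal U$, some $v\in\mathcal Z$ satisfies*
$$\kappa\|u-v\|\le\int|Su|\,d\nu_k .$$

**Proof.** Otherwise, after scaling and subtracting elements of $\mathcal Z$, we find $u^k\in\mathcal U$ with
$$\|u^k\|\le1,\qquad \operatorname{dist}(u^k,\mathcal Z)=\tfrac12,\qquad \int|Su^k|\,d\nu_k\to0 .$$
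Since $\pi_0\le\nu_k$, Lemma 2.2 applied to $\pm u^k$ gives
$$\limsup_k\int(|u_j^k|-R)_+\,d\mu_j\le2\theta(R). \tag{2.3}$$

Let $T_{ij}$ be the integral operator with kernel $\rho_0^{ij}$. It is a contraction from $L^1(\mu_j)$ to $L^1(\mu_i)$, and it is Hilbert–Schmidt between the corresponding $L^2$ spaces. Split $u^k_j$ into its truncation at $\pm R$ and a remainder. The images of the truncations are relatively compact in $L^1(\mu_i)$, and the remainders are controlled by (2.3). As $R$ is arbitrary, $\{T_{ij}u_j^k\}_k$ is totally bounded in $L^1(\mu_i)$.

We have
$$u_i^k=\mathbb E_{\pi_0}[Su^k\mid x_i]-\sum_{j\ne i}T_{ij}u_j^k,$$
and the first term tends to $0$ in $L^1(\mu_i)$. Hence a subsequence of $u^k$ converges in $\mathcal U$ to some $u$. For fixed $l$ and $k\ge l$ along this subsequence,
$$\int|Su|\,d\nu_l\le2\|u-u^k\|+\int|Su^k|\,d\nu_k\to0 .$$
Thus $u\in\mathcal Z$, contradicting $\operatorname{dist}(u^k,\mathcal Z)=1/2$. ∎

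## 3. $\Gamma$-convergence for general costs

The recovery sequences come from the following statement, which does not involve the cost. It truncates a coupling and restores the marginals using only the coupling itself and one prescribed coupling $\pi_0$.

**Proposition 3.1.** *Let $\pi_0=\rho_0m$ and $\pi=\rho m$ belong to $\Pi$. Assume that $N=2$ or that $\pi_0$ is pairwise square integrable. Then there are couplings $\pi_n=\rho_nm$ and finite constants $L_n$ such that*
$$\rho_n\to\rho\ \text{ in }L^1(m),\qquad \rho_n\le(2N+2)\,(\rho_0+\rho\wedge L_n). \tag{3.1}$$

### 3.1. Truncation for two marginals

Let $(Z,\lambda)$ be a finite measure space. A nonnegative $w\in L^1(\lambda\otimes\lambda)$ is *balanced* if
$$\int w(z,z')\,d\lambda(z')=\int w(z',z)\,d\lambda(z')\quad\text{for a.e. }z .$$

**Lemma 3.2.** *Let $w$ be balanced and let $g:Z\times Z\to[0,\infty)$ be measurable. There are balanced functions $w_n\uparrow w$ and finite constants $L_n$ such that $w_n=0$ on $\{g>L_n\}$.*

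**Proof.** Call a balanced function *tame* if it vanishes on $\{g>L\}$ for some finite $L$. We first show that every nonzero balanced $w$ dominates a nonzero tame function.

Normalize $\iint w=1$, and let $s(z)=\int w(z,z')\,d\lambda(z')$ and $\sigma=s\lambda$. Then $p(z,z')=w(z,z')/(s(z)s(z'))$ is a doubly stochastic kernel with respect to $\sigma$. Let $P$ be its integral operator, let $p_l$ be the kernel of $P^l$, and put $\bar p_n=n^{-1}\sum_{l=1}^np_l$.

By the mean ergodic theorem, the Cesàro means of $P$ and of $P^*$ converge strongly in $L^2(\sigma)$ to orthogonal projections. By density they also converge strongly in $L^1(\sigma)$. Since $p_l(z,\cdot)=(P^*)^{l-1}p(z,\cdot)$, the probability densities $\bar p_n(z,\cdot)$ converge in $L^1(\sigma)$ for a.e. $z$. Dominated convergence then gives $\bar p_n\to\bar p$ in $L^1(\sigma\otimes\sigma)$.

The limit $\bar p$ has integral $1$. It is the kernel of an orthogonal projection, so it is symmetric. It also vanishes almost everywhere on the set where all the $p_l$ vanish. Consequently, for some $l,l'\ge1$,
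$$\iint p_l(z,z')\,p_{l'}(z',z)\,d\sigma(z)\,d\sigma(z')>0 .$$
Put $r=l+l'$. Expanding the iterated kernels, we see that for large $L$ the set
$$E=\big\{z\in Z^r:\ w(z_i,z_{i+1})\ge1/L\ \text{ and }\ g(z_i,z_{i+1})\le L\ \text{ for all }i\in\mathbb Z/r\mathbb Z\big\}$$
has positive $\lambda^{\otimes r}$-measure. It is invariant under cyclic shifts. Therefore
$$v(z_1,z_2)=\int1_E(z_1,\dots,z_r)\,d\lambda(z_3)\cdots d\lambda(z_r)$$
is nonzero and balanced. It is bounded, and it vanishes unless $w\ge1/L$ and $g\le L$. A small multiple of $v$ is the required tame function.

Now choose tame functions $v_n\le w-\sum_{j<n}v_j$ successively, each with at least half the supremum of the available integrals. Then $\iint v_n\to0$. The remainder $w-\sum_nv_n$ is balanced. If it were nonzero, it would dominate a nonzero tame function, which would have been available at every step. This contradicts $\iint v_n\to0$. Hence $w_n=v_1+\dots+v_n$ has the required properties. ∎

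**Proof of Proposition 3.1 for $N=2$.** Let $Z=X_1\sqcup X_2$ and $\lambda=\mu_1+\mu_2$. For $x\in X_1$ and $y\in X_2$, put
$$w(x,y)=(\rho-\rho_0)_+(x,y),\qquad w(y,x)=(\rho-\rho_0)_-(x,y),\qquad g(x,y)=g(y,x)=\rho(x,y).$$
Set $w=g=0$ elsewhere. Since $\pi$ and $\pi_0$ have the same marginals, $w$ is balanced. With $w_n$ from Lemma 3.2, define
$$\rho_n(x,y)=\rho_0(x,y)+w_n(x,y)-w_n(y,x).$$
Because $w_n$ is balanced, $\rho_n$ has the correct marginals. It lies between $\rho_0$ and $\rho$, converges to $\rho$ in $L^1(m)$, and equals $\rho_0$ on $\{\rho>L_n\}$. Thus $0\le\rho_n\le\rho_0+\rho\wedge L_n$. ∎

### 3.2. Truncation under pairwise square integrability

**Proof of Proposition 3.1 in the second case.** Take $k$ and $\kappa$ from Lemma 2.3, and fix $0<\eta<1$. For $n\ge k$, let $a_i\mu_i$ be the $i$-th marginal of the discarded measure $(\rho-n)_+m$. Then
$$0\le a_i\le1,\qquad \int a_i\,d\mu_i=\delta_n:=\int(\rho-n)_+\,dm\to0 .$$
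Choose $R$, and then $n$, so large that
$$N\theta(R)+NR\,\delta_n\le\eta\kappa,\qquad \delta_n\le\eta .$$
We claim that, for every $u\in\mathcal U$,
$$\sum_i\int a_iu_i\,d\mu_i\le\int\big((2N+1)(Su)_++\eta\,(Su)_-\big)\,d\nu_k . \tag{3.2}$$

The left side equals $\int Su\,(\rho-n)_+\,dm$. Both sides are therefore positively homogeneous and unchanged when an element of $\mathcal Z$ is added to $u$. By Lemma 2.3, it suffices to treat the case $\|u\|=1$ and $\int|Su|\,d\nu_k\ge\kappa$. Using $a_iu_i\le Ra_i+(u_i-R)_+$ and Lemma 2.2, we obtain
$$\sum_i\int a_iu_i\,d\mu_i\le NR\,\delta_n+N\theta(R)+2N\int(Su)_+\,d\pi_0\le\eta\int|Su|\,d\nu_k+2N\int(Su)_+\,d\nu_k .$$
This proves (3.2).

By (3.2) applied to $\pm u$, the map $Su\mapsto\sum_i\int a_iu_i\,d\mu_i$ is a well-defined linear functional on a subspace of $L^1(\nu_k)$. It is dominated there by the continuous sublinear functional
$$f\mapsto\int\big((2N+1)f_++\eta f_-\big)\,d\nu_k .$$
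The Hahn–Banach theorem gives a dominated extension to $L^1(\nu_k)$, represented by a function $\psi$ with $-\eta\le\psi\le2N+1$. Thus the signed measure $\psi\nu_k$ has marginals $a_i\mu_i$.

Define
$$\hat\rho=\frac{\rho\wedge n+\psi\,(\rho_0+\rho\wedge k)+\eta\rho_0}{1+\eta}.$$
Its $i$-th marginal density is $(1-a_i+a_i+\eta)/(1+\eta)=1$. The bounds on $\psi$ give
$$\frac{1-\eta}{1+\eta}\,(\rho\wedge n)\le\hat\rho\le(2N+2)(\rho_0+\rho\wedge n).$$
Hence $\hat\rho m\in\Pi$, and
$$\|\hat\rho-\rho\|_1=2\int(\rho-\hat\rho)_+\,dm\le2\delta_n+4\eta\le6\eta .$$
Letting $\eta\downarrow0$ produces the required sequence. ∎

### 3.3. Convergence of the functionals and minimizers

**Proof of Theorems 1.2 and 1.3.** Necessity in Theorem 1.2 is immediate from Definition 1.1. Under each of the sufficient conditions, we have a coupling $\pi_0=\rho_0m$ to which Proposition 3.1 applies and for which
$$\rho_0\in L^{q_0}(m),\qquad \int c\rho_0\,dm<+\infty .$$
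When $H=G$, we also have $\int c\rho_0^{q_0}\,dm<+\infty$. In particular, $\mathrm{OT}_\varepsilon<+\infty$.

The liminf inequality follows from Lemma 2.1 and $D_q\ge\mathrm{KL}$.

For the limsup inequality, it suffices to consider $\pi=\rho m$ with $F_1(\pi)<+\infty$. Take $\rho_n$ from Proposition 3.1. These densities are bounded by $b=(2N+2)(\rho_0+\rho)$, and both $cb$ and $b(\log b)_+$ are integrable. Dominated convergence gives
$$F_1(\pi_n)\to F_1(\pi). \tag{3.3}$$

Fix $n$. By (3.1), $\rho_n\in L^{q_0}(m)$, and $-1\le\phi_q(\rho_n)\le\phi_{q_0}(\rho_n)$ for $1\le q\le q_0$. When $H=G$, we also use
$$c\rho_n^q\le c\rho_n+c\rho_n^{q_0}\le cb+(4N+4)^{q_0}\,c\,\big(\rho_0^{q_0}+L_n^{q_0-1}\rho\big)\in L^1(m).$$
By (2.1) and dominated convergence,
$$H_q(\pi_n)\to F_1(\pi_n)\quad\text{as }q\downarrow1. \tag{3.4}$$
In view of (3.3) and (3.4), $\pi_{n(k)}$ is a recovery sequence if $n(k)\to\infty$ slowly enough. This proves $\Gamma$-convergence.

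All sublevel sets lie in the narrowly compact set $\Pi$. Hence the minimum values converge to $\mathrm{OT}_\varepsilon$, and the minimizers $\pi_k^*$ converge narrowly to $\pi^*$. The two inequalities of Lemma 2.1, together with convergence of the values, force $\mathrm{KL}(\pi_k^*,m)\to\mathrm{KL}(\pi^*,m)$.

Finally, put $\bar\pi_k=(\pi_k^*+\pi^*)/2$. Then
$$\mathrm{KL}(\pi_k^*,\bar\pi_k)+\mathrm{KL}(\pi^*,\bar\pi_k)=\mathrm{KL}(\pi_k^*,m)+\mathrm{KL}(\pi^*,m)-2\,\mathrm{KL}(\bar\pi_k,m).$$
Since $\bar\pi_k\to\pi^*$ narrowly, the right side has upper limit at most $0$. Pinsker's inequality gives $\|\pi_k^*-\pi^*\|_{\rm TV}\to0$. ∎

## 4. Failure of the limit below the quadratic threshold

We construct a set $B$ that carries a coupling with density in every $L^q$, $q<2$, and a disjoint set $A$ that carries a coupling of finite entropy. We then show that a coupling with density in any $L^q$, $q>1$, can move mass out of $B$ only by also charging the complement of $A\cup B$.

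**Proof of Theorem 1.4.** It suffices to treat $N=3$. For larger $N$, let the cost depend only on the first three coordinates. By Jensen's inequality and (2.1), the values are unchanged, and the minimizers are those for $N=3$ multiplied by independent Gaussian factors.

*Step 1. Two couplings.* Let $\gamma$ be the standard Gaussian measure and put $w_j=2^{-j}/6$ for $j\ge0$. Partition $\mathbb R$ into a symmetric interval $I_*$ with $\gamma(I_*)=1/3$, consecutive intervals $I_0^+,I_1^+,\dots$ to its right, and their reflections $I_j^-$, with $\gamma(I_j^\pm)=w_j$. Subdivide $I_j^-$ into $n_j=2^{j^2}$ intervals of equal measure. Define the following disjoint subsets of $\mathbb R^3$:

- $B_j$ is the union of $I_j^+\times I_j^-\times I_*$ and its two cyclic shifts;
- $A_j$ is the union of the boxes $I_{j+1}^+\times J\times J$ and their cyclic shifts, where $J$ runs over the $n_j$ subintervals of $I_j^-$;
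- $A_*=I_*^3$ and $A_+=(I_0^+)^3$.

Put $B=\bigcup_jB_j$, $A=A_*\cup A_+\cup\bigcup_jA_j$ and $E=\mathbb R^3\setminus(A\cup B)$.

Let $\rho_0=3/w_j$ on $B_j$ and $\rho_0=0$ outside $B$. Each of the three boxes of $B_j$ then has mass $w_j$. Since $\sum_jw_j=1/3$, the measure $\pi_0=\rho_0m$ is a coupling. Moreover,
$$\int\rho_0^q\,dm=3^q\sum_jw_j^{2-q}<+\infty\qquad(1\le q<2). \tag{4.1}$$

Let $\pi^\sharp=\rho^\sharp m$ have constant density on each of $A_*$, $A_+$ and $A_j$, with masses $1/3$, $1/6$ and $3w_{j+1}$, respectively. In each coordinate, $I_*$ receives mass $1/3$, $I_0^+$ receives $w_0$, $I_{j+1}^+$ receives $w_{j+1}$, and $I_j^-$ receives $2w_{j+1}=w_j$. In every case the mass is spread proportionally to $\gamma$, so $\pi^\sharp\in\Pi$. Since $\rho^\sharp=n_j/w_j^2$ on $A_j$ and $\sum_j2^{-j}j^2<\infty$,
$$h:=\mathrm{KL}(\pi^\sharp,m)<+\infty .$$

*Step 2. A rigidity estimate.* Let $\ell(t)=j$ on $I_j^\pm$ and $\ell(t)=0$ on $I_*$. For $x\in\mathbb R^3$, write $\ell(x)=\max_i\ell(x_i)$. We claim that if $\pi=\rho m\in\Pi$ and $\rho\in L^q(m)$ for some $q>1$, then
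$$\pi(B)\ge1-12\beta,\qquad\text{where }\ \beta=\int_E2^{\ell}\,d\pi . \tag{4.2}$$

Let $f_j=\pm2^l$ on $I_l^\pm$ for $l\le j$, and $f_j=0$ elsewhere. Put $S_j(x)=\sum_{i=1}^3f_j(x_i)$. Since $f_j$ is bounded and odd, $\int S_j\,d\pi=0$.

The function $S_j$ equals $3$ on $A_+$, equals $-2^{j+1}$ on $A_j$, and vanishes on the rest of $A\cup B$. On $E$ we have $|S_j|\le3\cdot2^\ell$. Therefore
$$\big|3\pi(A_+)-2^{j+1}\pi(A_j)\big|\le3\beta\qquad(j\ge0). \tag{4.3}$$
Since $m(A_j)\le2^{-j^2}$, Hölder's inequality gives
$$2^j\pi(A_j)\le2^j\,\|\rho\|_q\,2^{-j^2(q-1)/q}\to0 .$$
Letting $j\to\infty$ in (4.3) yields $\pi(A_+)\le\beta$. A second use of (4.3) gives $\pi(A_j)\le3\beta\,2^{-j}$ for every $j$. As $\pi(E)\le\beta$, it follows that
$$\pi(A_*)+\pi(B)\ge1-8\beta .$$
On the other hand, counting the coordinates that lie in $I_*$ gives
$$3\pi(A_*)+\pi(B)\le3\gamma(I_*)=1 .$$
These two inequalities imply (4.2).

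*Step 3. The cost.* For a large constant $M$, define
$$c^\flat=0\ \text{ on }A,\qquad c^\flat=M\ \text{ on }B,\qquad c^\flat=M^2\,8^{\ell}\ \text{ on }E .$$
This function is constant on each member of a locally finite partition into bounded boxes. The weight $W=\rho^\sharp+\rho_0+\rho_0^2$ is locally bounded. Replace the indicator of each box by a smooth majorant, bounded by $1$ and supported in a sufficiently thin neighborhood of that box. This gives $c\in C^\infty(\mathbb R^3)$ with
$$c\ge c^\flat,\qquad \int(c-c^\flat)\,W\,dm\le1 .$$
For $1\le r<2$ we then have $\int c\rho_0^r\,dm\le M\int\rho_0^r\,dm+1$, so assertion 1 follows from (4.1). Using $\pi^\sharp$ as a competitor, we also obtain
$$M\pi^*(B)\le\mathrm{OT}_\varepsilon\le1+\varepsilon h . \tag{4.4}$$

*Step 4. The gap.* Let $1<q<2$ and $H\in\{F,G\}$, and suppose that $H_q(\pi)<+\infty$. Then $\pi=\rho m$ with $\rho\in L^q(m)$. The cost term is $Q=\int c\rho^r\,dm\le H_q(\pi)$, where $r\in\{1,q\}$.

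For every Borel set $Y$, Jensen's inequality gives $\pi(Y)^2\le\pi(Y)^r\le\int_Y\rho^r\,dm$. Applying this to $B$ and to $E\cap\{\ell=j\}$, we find
$$Q\ge M\pi(B)^2,\qquad \beta\le\sum_{j\ge0}2^j\,\frac{\sqrt Q}{M\,8^{j/2}}\le\frac{4\sqrt Q}{M}.$$
Hence, by (4.2),
$$\pi(B)\ge1-\frac{48\sqrt Q}{M}. \tag{4.5}$$
If $Q\le M$, then $\pi(B)\ge1-48M^{-1/2}$, and so $Q\ge M/2$ when $M$ is large. Thus $\inf H_q\ge M/2$ for all $1<q<2$. Together with (4.4), this proves assertion 2 for large $M$.

For $1<q\le3/2$, comparison with $\pi_0$ gives $\inf H_q\le CM$, where $C$ depends only on $\varepsilon$. By (4.5), the minimizer of $H_q$ gives $B$ mass at least $1-48\sqrt{C/M}$. By (4.4), $\pi^*(B)\le(1+\varepsilon h)/M$. Assertion 3 follows for large $M$. ∎

**Remark 4.1.** In this example $m(\rho_0>t)=O(t^{-2})$. So a finite-cost coupling with density in weak $L^2$ is not enough for the conclusion of Theorem 1.3.

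## 5. Integrability of the Schrödinger potentials

We use two published results.

- By Csiszár [8, Theorem 2.2], the KL projection $\pi^*$ of a measure $K$ onto a convex set satisfies $\mathrm{KL}(\pi,K)\ge\mathrm{KL}(\pi,\pi^*)+\mathrm{KL}(\pi^*,K)$ for every $\pi$ in that set.
- By Komlós [10], a bounded sequence in $L^1$ of a finite measure has a subsequence whose Cesàro means converge almost everywhere to an integrable function.

The approximation by finitely many constraints below is standard (see [12]). The new input is the bound supplied by Lemma 2.3.

**Proof of Theorem 1.5.** Csiszár's inequality shows that $\pi_0\ll\pi^*$. Let $K$ be the restriction of $K_{1,\varepsilon}$ to $\{d\pi^*/dm>0\}$. Then $K$ is equivalent to $\pi^*$, has mass at most $1$, and satisfies $F_1=\varepsilon\,\mathrm{KL}(\cdot,K)$ on couplings that are absolutely continuous with respect to $K$.

For each $X_i$, choose a refining sequence of finite Borel partitions that generates the Borel $\sigma$-field. Let $\pi^n$ minimize $\mathrm{KL}(\cdot,K)$ among probability measures whose marginals agree with the $\mu_i$ on the $n$-th partitions. By Jensen's inequality, this is a finite-dimensional problem on the cells of the product partition. The feasible measure $\pi^*$ charges every cell of positive $K$-measure, so the minimizer does too. Lagrange multipliers give
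$$\log\frac{d\pi^n}{dK}=Su^n\quad K\text{-a.e.},$$
where each $u_i^n$ is constant on the cells of the $n$-th partition.

Put $h_n=\mathrm{KL}(\pi^n,K)\ge0$. For $\pi'\in\{\pi_0,\pi^*\}$ we have $\int Su^n\,d\pi'=h_n$, and hence
$$\mathrm{KL}(\pi',\pi^n)=\mathrm{KL}(\pi',K)-h_n . \tag{5.1}$$
The sequence $h_n$ is nondecreasing and bounded by $\mathrm{KL}(\pi^*,K)$. The densities $d\pi^n/dK$ are therefore uniformly integrable, and every weak cluster point is the density of a coupling. Lower semicontinuity gives $h_n\uparrow\mathrm{KL}(\pi^*,K)$.

Next,
$$Su^n=\log\frac{d\pi'}{dK}-\log\frac{d\pi'}{d\pi^n}\quad\pi'\text{-a.e.},$$
and the first term belongs to $L^1(\pi')$. The inequality $\log t\le t-1$ and Pinsker's inequality give
$$\int\Big|\log\frac{d\pi'}{d\pi^n}\Big|\,d\pi'\le\mathrm{KL}(\pi',\pi^n)+\sqrt{2\,\mathrm{KL}(\pi',\pi^n)} .$$
By (5.1), $Su^n$ is bounded in $L^1(\pi_0+\pi^*)$ and converges to $\log(d\pi^*/dK)$ in $L^1(\pi^*)$.

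Apply Lemma 2.3 with $\pi=\pi^*$. After subtracting elements of $\mathcal Z$, which does not change $Su^n$ up to $\pi^*$-null sets, the sequence $u^n$ is bounded in $\mathcal U$. Komlós's theorem, applied on $X_1\sqcup\dots\sqcup X_N$, gives Cesàro means of a subsequence that converge $\mu_i$-a.e. in every component to some $u\in\mathcal U$. Consequently,
$$Su=\log\frac{d\pi^*}{dK}\quad\pi^*\text{-a.e.}$$
The functions $\varepsilon u_i$ are the required potentials. Integrating the last identity against $\pi^*$ gives the formula for $\mathrm{OT}_\varepsilon$. ∎
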